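# Doubly Robust Elimination with Linear Payoffs: Near-Optimal Regret for Every Context Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear bandits with $N$ arms and independent contexts, Kim, Kim and Paik (2021) stated a regret bound of $\tilde O(\phi^{-2}\sqrt T)$, where $\phi^2$ is a lower bound on the eigenvalues of the average context covariance $\Sigma$. We determine how the optimal regret depends on this matrix. If $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the noise level is constant, our algorithm has regret
$$\tilde O\Big(\min_k\big\{\sqrt{kT}+T\sqrt{N\lambda_{k+1}}\big\}\Big).$$
It does not know $\Sigma$ and needs no eigenvalue assumption. For every $N$, every $T$ and every $\Sigma$ of trace at most $1/2$, this rate, capped at $T$, is minimax optimal up to logarithmic factors. It never exceeds the worst-case rate $\tilde O(\sqrt{dT})$ in dimension $d$, and it can be polynomially smaller than the bounds based on dimension or information gain. The main tool is a family of doubly robust estimators that sample arms at different rates. The same algorithm tolerates an unknown misspecification of the linear model.

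## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees one context vector for each of $N$ arms and plays one arm. The expected reward is linear in the context. All $N$ contexts are visible, but $N-1$ of the rewards are missing.

Kim, Kim and Paik (2021) fill in the missing rewards with doubly robust (DR) pseudo-rewards and regress on the contexts of all arms. Their main theorem bounds the regret by $\tilde O(\phi^{-2}\sqrt T)$. This bound is expressed through the covariance matrix $\Sigma$ of the contexts, without the dimension $d$. However, $\phi^{-2}\ge d$ always holds, and the bound deteriorates as soon as one direction has small variance.

We ask which function of $\Sigma$ should replace $\phi^{-2}$. For unit noise level, the answer is $\sqrt D$, where
$$D=\min_{1\le k\le d}\{k+NT\lambda_{k+1}\}\le d\le\phi^{-2}.$$
Small eigenvalues therefore make the problem easier. Among the neglected eigenvalues only the largest matters, whatever their number or their sum.

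The formula suggests projecting onto $k$ principal directions. The difficulty is that the projected model is misspecified. Standard analyses of regression on the played arms multiply the approximation error by $\sqrt k$ or $\sqrt N$. Regression on all arms avoids this amplification, but inverse probability weights of order $N$ inflate its variance. We resolve the conflict with logarithmically many DR estimators, one for each sampling rate. Each arm is predicted by the estimator of lowest rate that is accurate enough for it.

Our contributions are the following.

- We give an algorithm with regret $\tilde O(\sqrt{DT})$ that does not know $\Sigma$ (Theorem 1). The minimum eigenvalue assumption is removed, and the noise may still be a martingale difference sequence.
- We prove a matching lower bound for each covariance matrix of trace at most $1/2$ (Theorem 2). It holds for IID contexts whose law is known to the learner.
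- We construct a DR estimator whose bias is controlled by the residual sum of squares of the full data, and whose sampling cost is logarithmic in $N$ (Theorem 6). This extends the regret bound to misspecified models.

Proofs omitted from the main text are in the appendix. The notation $\tilde O$ hides powers of $\log(NT/\delta)$, where $\delta$ is the confidence parameter.

## 2 Related works

Several papers refine the DR approach of Kim, Kim and Paik (2021). In the present notation, Kim, Lee and Paik (2023) state a bound of $\tilde O(\phi^{-1}\sqrt T)$. Kim, Paik and Oh (2023) state $O(\sqrt{dT\log T}+N^2\phi^{-4}\log T)$ for IID contexts. Kim (2025) states $\tilde O(d\sqrt T)$ without distributional assumptions. We compare with these bounds as stated, and our proofs use none of them.

For contexts that do not react to the learner, layered elimination attains $\tilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). Li et al. (2019) determine this worst-case rate up to iterated logarithms. For contexts that do react, Jin (2026) shows that the rate is $N^{1/4}\sqrt{dT}$ up to logarithms, when $N\le d$ and $T\ge d^2$. Some assumption of exogeneity is therefore necessary for our result.

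Bounds without $d$ follow from SupKernelUCB (Valko et al., 2013) and from SquareCB with a ridge oracle (Foster and Rakhlin, 2020). Both depend on an information gain, which sums contributions from all eigenvalues. The second also has a factor $\sqrt N$. Section 5 compares them with our bound.

For misspecified models, let $\varepsilon_\infty$ be the uniform approximation error. Let $\varepsilon\le\varepsilon_\infty$ be the root mean square, over rounds, of the largest error among the arms. Lattimore et al. (2020) study the amplification of $\varepsilon_\infty$ by $\sqrt d$. Takemura et al. (2021) obtain $\tilde O(\sqrt{dT}+\varepsilon_\infty\sqrt d\,T)$, and Foster et al. (2020) obtain $\tilde O(\sqrt{\min\{N,d\}}\,(\sqrt{dT}+\varepsilon T))$. Theorem 1 implies
$$\tilde O\big(\sqrt{DT}+\varepsilon\sqrt{\min\{N,D\}}\,T\big),$$
which improves on both. EXP4 (Auer et al., 2002) over a net of linear policies gives the incomparable bound $\tilde O(\sqrt{NdT}+\varepsilon T)$.

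We borrow several ideas. The pseudo-reward and the regression on unplayed contexts come from Kim, Kim and Paik (2021). The layers come from Auer (2002), and the random rounding of rewards from Agrawal and Goyal (2012). Sampling by online leverage scores follows Cohen et al. (2016). The telescoping of ridge objectives is standard in online regression (Azoury and Warmuth, 2001). Our rule for adding principal directions follows Karnin and Liberty (2015), and we count these directions by a volume argument in the spirit of Bhaskara et al. (2019). The lower bound uses the block constructions of Abe and Long (1999) and Chu et al. (2011). To our knowledge, the multi-rate estimator and the resulting characterization in terms of $\Sigma$ are new.

## 3 Proposed estimator and algorithm

### 3.1 Settings and assumptions

Let $N,T\ge2$. At round $t$ the learner observes contexts $X_1(t),\dots,X_N(t)\in\mathbb R^d$, which form the rows of a matrix $X(t)$. The arms have unobserved mean rewards $\mu(t)\in\mathbb R^N$. The learner plays $a_t$ and observes $Y(t)=\mu_{a_t}(t)+\eta(t)$. Its regret is
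$$R(T)=\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{a_t}(t)\Big).$$
The model is *linear* if $\mu(t)=X(t)\beta$ for a fixed $\beta$ with $\|\beta\|_2\le1$.

**Assumption 1. Boundedness.** $\|X_i(t)\|_2\le1$ and $|\mu_i(t)|\le1$ for all $i$ and $t$.

**Assumption 2. Sub-Gaussian error.** Conditionally on the earlier rounds and on $(X(t),\mu(t),a_t)$, the error $\eta(t)$ has mean zero and is $\sigma$-sub-Gaussian.

**Assumption 3. Independent contexts.** The pair $(X(t),\mu(t))$ is independent of everything generated before round $t$. Its law may depend on $t$, and the arms may be correlated.

In the linear model these are Assumptions 1–3 of Kim, Kim and Paik (2021). We read their independence assumption as saying that contexts do not react to past actions or rewards. We drop their Assumption 4, the lower bound $\phi^2$ on the eigenvalues.

Define
$$\Sigma=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\big[X_i(t)X_i(t)^\top\big].$$
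Write $\lambda_k(M)$ for the $k$-th largest eigenvalue of $M$, with $\lambda_{d+1}(M)=0$, and put $\lambda_k=\lambda_k(\Sigma)$. For $\delta\in(0,1)$, set
$$\bar\sigma=\max\{1,\sigma\},\qquad L=\log\frac{3\min\{N,d\}T}{\delta},\qquad J=\lceil\log_2T\rceil,\qquad B=1+\sigma\sqrt{2L}.$$

For $v\in\mathbb R^N$, let $\|v\|_{(m)}$ be the Euclidean norm of its $m$ largest entries in absolute value, or of all entries if $m\ge N$. This is a norm, and
$$\|v\|_\infty\le\|v\|_{(m)}\le\min\{\|v\|_2,\sqrt m\,\|v\|_\infty\}.$$
We write $\|x\|_M^2=x^\top Mx$, and $\mathrm{clip}_b$ for the projection onto $[-b,b]$. The letter $C$ denotes absolute constants.

### 3.2 Doubly robust estimator

The estimator works with features $z_i\in\mathbb R^m$ of norm at most one. It uses two preliminary devices.

First, each observed reward $Y$ is replaced by a random $\tilde Y\in\{-B,B\}$ whose mean given $Y$ is $\mathrm{clip}_B(Y)$. The algorithm makes no other use of $Y$.

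Second, every finite family $(z_i)_{i\in A}$ has *design weights* $(q_i)_{i\in A}$ such that
$$0\le q_i\le1,\qquad\sum_{i\in A}q_i\le m,\qquad z_{i'}z_{i'}^\top\preceq\sum_{i\in A}q_iz_iz_i^\top\quad\text{for all }i'\in A.\tag{1}$$
Lemma 10 proves that they exist. We choose them by a fixed deterministic rule.

The estimator has a parameter $\rho\in(0,1]$. It stores *pools* $(V_j,F_j)$ for $j=0,\dots,J$, each initialized to $(I_m,0)$. A *call* receives a set $\mathcal A$ of arms, their features, and imputed values $\breve\mu_i\in[-1,1]$. It has four steps.

1. **Levels.** The level $j_i$ of $i\in\mathcal A$ is the largest $j\in\{0,\dots,J\}$ with $\|z_i\|^2_{V_j^{-1}}\le\rho2^{-j}$. If there is no such $j$, then $j_i=-1$. Let $A_j$ be the set of arms of level $j$. Compute design weights $q_i$ separately in each $A_j$.

2. **Predictions.** For arms with $j_i\ge0$, set $\hat\mu_i=z_i^\top V_{j_i}^{-1}F_{j_i}$.

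3. **Sampling.** Set
$$r_i=\begin{cases}2\rho^{-1}\|z_i\|^2_{V_{j_i+1}^{-1}},&j_i<J,\\ 2^{-J},&j_i=J,\end{cases}\qquad w=\frac1{\max\{1,\sum_{i\in\mathcal A}q_ir_i\}},\qquad\pi_i=wq_ir_i.$$
Draw $a=i$ with probability $\pi_i$, and $a=\varnothing$ with the remaining probability. If $a\ne\varnothing$, play $a$ and obtain $\tilde Y$. Otherwise the call *passes*.

4. **Update.** For arms with $q_i>0$, form the pseudo-reward
$$Y_i^{DR}=\breve\mu_i+\frac{\mathbb I(a=i)}{\pi_i}\,(\tilde Y-\breve\mu_i).$$
Whether or not the call passes, update every pool $j$ by
$$V_j\leftarrow V_j+w\sum_{i\in A_j\cup A_{j-1}}q_iz_iz_i^\top,\qquad F_j\leftarrow F_j+w\sum_{i\in A_j\cup A_{j-1}}q_iz_iY_i^{DR}.$$

An arm of level $0\le j<J$ enters two pools. Pool $j$ predicts it, and entering this pool controls the bias. Its leverage in pool $j+1$ is large, so the growth of $\det V_{j+1}$ pays for sampling it.

We record two consequences of the definitions. Maximality of $j_i$ gives $r_i\ge2^{-j_i}$. Hence, before the update,
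$$r_i\ge2^{-j}\quad\text{and}\quad\|z_i\|^2_{V_j^{-1}}\le\rho r_i\qquad\text{for }i\in A_j\cup A_{j-1},\ 0\le j\le J.\tag{2}$$
Next, if $i'\in A_{-1}$, then (1) gives $\sum_{i\in A_{-1}}q_ir_i\ge2\rho^{-1}\|z_{i'}\|^2_{V_0^{-1}}>2$. A call can pass only if $\sum_iq_ir_i<1$. Therefore
$$\text{a call that passes has }w=1\text{ and }A_{-1}=\varnothing.\tag{3}$$

### 3.3 Algorithm

Algorithm 1 runs $J$ copies of the estimator, called *layers*. Layer $\ell$ has parameter
$$\rho_\ell=\frac{4^{-\ell}}{64B^2\Lambda_m},\qquad\text{where}\quad\Lambda_m=\log\frac{2mTJ(J+1)\min\{N,5^m\}}{\delta}.$$

> **Algorithm 1. Doubly Robust Elimination, DRE($m$): one round.**
>
> 1. Receive $z_1,\dots,z_N\in\mathbb R^m$. Set $\mathcal A_1=\{1,\dots,N\}$ and $\breve\mu=0$.
> 2. For $\ell=1,\dots,J$:
>    - Call layer $\ell$ with $\mathcal A_\ell$ and $\breve\mu$. If it plays an arm, end the round.
>    - Otherwise, use its predictions to set $\mathcal A_{\ell+1}=\{i\in\mathcal A_\ell:\hat\mu_i\ge\max_{i'\in\mathcal A_\ell}\hat\mu_{i'}-2^{1-\ell}\}$ and $\breve\mu_i=\mathrm{clip}_1(\hat\mu_i)$.
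> 3. If all layers pass, play the first arm of $\mathcal A_{J+1}$.

Algorithm 2 learns the features and their dimension. It uses
$$G(t)=\sum_{i=1}^NX_i(t)X_i(t)^\top,\qquad H_m(t)=G(t)\big(I+G(t)/m\big)^{-1},\qquad\tau_m=3\bar\sigma^2mL.$$
The matrix $H_m(t)$ satisfies $0\preceq H_m(t)\preceq G(t)$ and $H_m(t)\preceq mI$. Without this cap, a single round could contribute an eigenvalue of size $N$, which would add $\sqrt{NT}$ to our bound.

> **Algorithm 2. Spectral DRE (SDRE).**
>
> **Input:** $T,\sigma,\delta$. An *epoch* with budget $m$ starts with $W=0$, an empty list of vectors, and a fresh copy of DRE($m$). The first budget is $m=1$. Throughout, $P$ is the projection onto the orthogonal complement of the current list. At round $t$:
>
> 1. Add $H_m(t)$ to $W$.
> 2. While $\lambda_1(PWP)>2\tau_m$, append a top unit eigenvector of $PWP$ to the list.
> 3. If the list has more than $m$ vectors, start an epoch with budget $2m$ and return to step 1.
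> 4. Otherwise, let the list be $u_1,\dots,u_n$. Play one round of DRE($m$) with features $z_i(t)=(u_1^\top X_i(t),\dots,u_n^\top X_i(t),0,\dots,0)^\top$.

The list is orthonormal, so the features have norm at most one. The epochs and the features depend only on the contexts.

## 4 Theoretical results

Section 4.1 states the upper and lower bounds. Section 4.2 splits the regret of a round into a resolution term and a bias term. Section 4.3 bounds both terms and proves the upper bound.

### 4.1 An improved regret bound

Define the effective dimension and the misfit of the linear model by
$$D=\min_{1\le k\le d}\Big\{k+\frac{NT\lambda_{k+1}}{\bar\sigma^2}\Big\},\qquad\mathcal E=\min_{\|\beta\|_2\le1}\sum_{t=1}^T\|\mu(t)-X(t)\beta\|^2_{(\lceil D\rceil)}.$$
The algorithm knows neither quantity.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-6\delta$, SDRE satisfies*
$$R(T)\le CL^{7/2}\,\bar\sigma\sqrt{DT\min\{D,\log N\}}+CL^3\sqrt{T\mathcal E}.\tag{4}$$
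*In the linear model, $\mathcal E=0$.*

Under the eigenvalue assumption of Kim, Kim and Paik (2021), we have $d\phi^2\le\operatorname{tr}\Sigma\le1$, so $D\le d\le\phi^{-2}$. In their setting, (4) is thus at most
$$CL^{7/2}\,\bar\sigma\min\{\phi^{-2},\ \phi^{-1}\sqrt{\log N}\}\sqrt T.$$
Since $L\le\log(3dT/\delta)$, this comparison holds even for exponentially many arms.

The misfit $\mathcal E$ is at most the smallest residual sum of squares over all rounds and arms. It is also at most $\min\{N,\lceil D\rceil\}\,T\varepsilon^2$, with $\varepsilon$ as in Section 2. A term of order $\sqrt{T\mathcal E}$ is unavoidable. To see this, let all contexts vanish, and in each round give mean $\varepsilon$ to one uniformly random arm and mean zero to the others. Then $\mathcal E=T\varepsilon^2$, and every learner has expected regret at least $\varepsilon T/2$.

The first term of (4) is nearly optimal for each covariance matrix separately. Define
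$$\Psi=\min\Big\{T,\ \min_{0\le k\le d}\big(\sigma\sqrt{kT}+T\sqrt{N\lambda_{k+1}}\big)\Big\}.$$

**Theorem 2.** *Let $N,T\ge2$ and $\sigma>0$, and let $\Sigma\succeq0$ satisfy $\operatorname{tr}\Sigma\le1/2$. There is a law of IID contexts in the unit ball, with average covariance exactly $\Sigma$, that has the following property. For every algorithm, some linear model with $\mathcal N(0,\sigma^2)$ errors gives $\mathbb ER(T)\ge\Psi/80$.*

**Corollary 3.** *Let $\sigma\ge1$ and $\operatorname{tr}\Sigma\le1/2$. Over linear models that satisfy Assumptions 1–3 and have average covariance $\Sigma$, the minimax expected regret lies between $\Psi/80$ and $C\Psi\log^4(NT)$. SDRE with $\delta=1/T$ attains the upper bound for all $\Sigma$ simultaneously.*

For fixed $\sigma\in(0,1)$, the same conclusion holds with $C/\sigma$ in place of $C$.

### 4.2 Active arms and a regret decomposition

The elimination threshold in Algorithm 1 ignores the bias, so the best arm may be eliminated. The next lemma shows that the resulting loss is additive in the biases.

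**Lemma 4.** *Consider a round in which layers $1,\dots,\ell-1$ pass, where $1\le\ell\le J+1$. Suppose that the predictions of each layer $s<\ell$ satisfy $|\hat\mu_i-\mu_i|\le2^{-s}+b_s$ on $\mathcal A_s$, with $b_s\ge0$. Then every $i\in\mathcal A_\ell$ satisfies*
$$\max_{i'}\mu_{i'}-\mu_i\le2^{3-\ell}+2\sum_{s<\ell}b_s.\tag{5}$$

### 4.3 Bounds for the cumulative regret

We first remove the dependence among the errors. Fix the array $(X(t),\mu(t))_{t\le T}$. In the *ideal model*, the rounded reward of round $t$ takes the values $\pm B$ and has conditional mean exactly $\mu_{a_t}(t)$, given the past and $a_t$.

**Lemma 5.** *Conditionally on the array, the law of the actions of SDRE is within total variation distance $\delta$ of their law in the ideal model.*

Now consider DRE($m$) on a deterministic sequence of at most $T$ rounds. Let $Z(t)$ be the matrix with rows $z_i(t)^\top$, and set
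$$E=\min_{\|\theta\|_2\le1}\sum_t\|\mu(t)-Z(t)\theta\|_{(m)}^2,\qquad Q=704\,B^2\Lambda_m\,m(J+1)\log(1+2T).$$
In a given call, let $\bar\mu_i$ be the prediction obtained when every pseudo-reward in $F_{j_i}$ is replaced by the corresponding true mean. If layer $\ell$ is called at round $t$ and passes, let
$$b_\ell(t)=\max_{i\in\mathcal A_\ell}|\bar\mu_i-\mu_i(t)|.$$
Otherwise let $b_\ell(t)=0$.

**Theorem 6** (Estimation error and sampling cost). *In the ideal model, with probability at least $1-2\delta/m$, every layer $\ell$ of DRE($m$) has the following properties.*

*(i) In every call, $|\hat\mu_i-\bar\mu_i|\le2^{-\ell}$ for all arms with $j_i\ge0$.*

*(ii) $\sum_tb_\ell(t)^2\le16(J+1)(1+E)$.*

*(iii) The number $n_\ell$ of rounds in which the layer plays is at most $4^\ell Q$.*

Part (ii) multiplies $E$ only by a logarithm, and part (iii) involves $N$ only through a logarithm. Together they give the regret of one epoch.

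**Lemma 7.** *On the event of Theorem 6, the regret of DRE($m$) is at most*
$$4+24\sqrt{QT}+8J\sqrt{(J+1)T(1+E)}.$$

*Proof.* By (3) and part (i), Lemma 4 applies in every round with $b_s=b_s(t)$. Rounds in which all layers pass contribute at most $2^{2-J}T\le4$ to the sum of the first terms in (5). For the other rounds, split the layers according to whether $2^\ell>\sqrt{T/Q}$. Part (iii) gives
$$\sum_\ell2^{-\ell}n_\ell\le T\sqrt{Q/T}+\sum_{\ell:\,2^\ell\le\sqrt{T/Q}}2^\ell Q\le3\sqrt{QT}.$$
Finally, part (ii) and Cauchy–Schwarz give $\sum_tb_\ell(t)\le4\sqrt{(J+1)T(1+E)}$ for each of the $J$ layers. ∎

Two further lemmas control the features. Let $P_t$ be the value of $P$ when round $t$ is played.

**Lemma 8.** *For an epoch with budget $m$ and any $\|\beta\|_2\le1$, the sum over the rounds played in that epoch satisfies*
$$\sum_t\|X(t)P_t\beta\|^2_{(m)}\le4\tau_m(\log_2m+2)^2.$$

**Lemma 9.** *Let $m^*$ be the smallest power of two with $m^*\ge DJ$. With probability at least $1-\delta$ over the contexts, the budget never exceeds $m^*$.*

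*Proof of Theorem 1.* Since $R(T)\le2T$, we may assume $D\le T$. Then $m^*<2DJ\le CDL$ and $\log_2m^*\le CL$.

Condition on an array for which the event of Lemma 9 holds. The epochs and features are now deterministic. In the ideal model, Theorem 6 holds in all epochs with probability at least $1-\sum_{m=1,2,4,\dots}2\delta/m\ge1-4\delta$. We work on this event.

Let $\beta$ attain $\mathcal E$, and fix an epoch with budget $m\le m^*$. Let $u_1,\dots,u_n$ be the list at its last played round, and put
$$\theta=(u_1^\top\beta,\dots,u_n^\top\beta,0,\dots,0)^\top.$$
Then $\|\theta\|_2\le1$, and in every round of the epoch
$$\mu(t)-Z(t)\theta=X(t)P_t\beta+\big(\mu(t)-X(t)\beta\big).$$
Since $m\le2J\lceil D\rceil$, we have $\|v\|^2_{(m)}\le2J\|v\|^2_{(\lceil D\rceil)}$ for all $v$. Lemma 8 and the triangle inequality give
$$\sqrt E\le2(\log_2m+2)\sqrt{\tau_m}+\sqrt{2J\mathcal E}\le CL^{3/2}\bar\sigma\sqrt m+C\sqrt{L\mathcal E}.$$

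Moreover, $B\le3\bar\sigma\sqrt L$ and
$$\Lambda_m\le\min\{\log N,2m\}+CL\le CL\min\{D,\log N\}.$$
By Lemma 7, the regret of the epoch is at most
$$CL^3\bar\sigma\sqrt{mT\min\{D,\log N\}}+CL^2\sqrt{T\mathcal E}.$$
There are at most $CL$ epochs, and their values of $\sqrt m$ sum to at most $C\sqrt{DL}$. This proves (4) in the ideal model. Lemmas 5 and 9 each add $\delta$ to the failure probability. ∎

## 5 Comparison on two spectra

We evaluate the available bounds for $\sigma=1$, $d=T$ and $N=T^{1/5}$, in the linear model.

- In the *power-law* example, $\lambda_k\asymp k^{-2}$.
- In the *spiked* example, $N$ eigenvalues have order $1/N$ and the others have order $1/d$. Here $\phi^{-2}=O(d)$, which is the favorable case of Kim, Kim and Paik (2021).

With ridge parameter $\alpha$, the expected information gain of the played contexts is at most
$$\Gamma_\alpha=\min\{T/\alpha,\ \log\det(I+NT\Sigma/\alpha)\}.$$
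The table expresses each guarantee through $\Sigma$. Logarithms are omitted and entries are capped at $T$.

| Method | Bound | Power law | Spiked |
|---|---|---|---|
| Kim, Kim and Paik (2021) | $\phi^{-2}\sqrt T$ | $T$ | $T$ |
| Li et al. (2019) | $\sqrt{dT}$ | $T$ | $T$ |
| SupKernelUCB | $\sqrt{T\Gamma_1}$ | $T^{4/5}$ | $T$ |
| SquareCB with ridge regression | $\min_{\alpha\ge1}\sqrt{NT(\alpha+\Gamma_\alpha)}$ | $T^{4/5}$ | $T^{17/20}$ |
| EXP4 after projection, $\Sigma$ known | $\min_k(\sqrt{NkT}+T\sqrt{N\lambda_{k+1}})$ | $T^{23/30}$ | $T^{7/10}$ |
| **SDRE, matched by Theorem 2** | $\min_k(\sqrt{kT}+T\sqrt{N\lambda_{k+1}})$ | $T^{7/10}$ | $T^{3/5}$ |

## 6 Conclusion

With independent contexts, the minimax regret for a given average covariance is determined, up to logarithms, by the trade-off between $\sqrt{kT}$ and $T\sqrt{N\lambda_{k+1}}$. One algorithm attains this trade-off for all covariance matrices. The unplayed contexts serve it in two ways. They identify the directions worth learning, and they keep the neglected directions from being amplified by the regression.

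## A Detailed analysis of the sampling

### A.1 Proof of Lemma 5

By Assumption 3, the array after round $t$ is independent of everything generated up to the end of round $t$. Assumption 2 therefore remains valid after conditioning on the whole array.

If $\sigma=0$, clipping has no effect and the two models coincide. Otherwise let $u=B-1=\sigma\sqrt{2L}$. Conditionally on the array, the past and $a_t$,
$$\big|\mathbb E\,\mathrm{clip}_B(Y(t))-\mu_{a_t}(t)\big|\le\mathbb E(|\eta(t)|-u)_+\le\int_u^\infty2e^{-x^2/(2\sigma^2)}dx\le\frac{2\sigma^2}{u}e^{-L}.$$
A variable with values $\pm B$ and mean $y$ equals $B$ with probability $1/2+y/(2B)$. Since $B\ge u$, the conditional law of $\tilde Y$ differs from its ideal law by at most $e^{-L}/(2L)\le\delta/T$ in total variation.

Given the earlier sampling outcomes and rounded rewards, the algorithm acts by the same rule in both models. Coupling the two processes round by round proves the lemma. ∎

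### A.2 Independence within a layer

The ideal model for DRE($m$) can be realized as follows. For each layer $\ell$ and round $t$, draw a uniform variable $\omega_\ell(t)$ and variables $\tilde Y_{\ell,i}(t)\in\{-B,B\}$ with means $\mu_i(t)$. All these variables are independent. Layer $\ell$ uses $\omega_\ell(t)$ to draw $a$, and it receives $\tilde Y_{\ell,a}(t)$ if it plays.

The *inputs* of layer $\ell$ are the rounds in which it is called, together with the active sets and imputed values in those rounds. No layer uses the data of a higher layer. By induction on $\ell$, the inputs of layer $\ell$ are therefore functions of the variables of layers $1,\dots,\ell-1$.

The matrices $V_j$, the levels, and the numbers $q_i,r_i,w,\pi_i$ are functions of the inputs, because the update of $V_j$ does not involve $a$ or $\tilde Y$. Conditionally on the variables of the lower layers, all these quantities are deterministic. The outcomes $(a,\tilde Y)$ of the calls to layer $\ell$ are then independent.

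## B Technical lemmas

**Lemma 10.** *Every finite family in $\mathbb R^m$ has weights satisfying (1).*

*Proof.* If all vectors vanish, take $q=0$. Otherwise work in their span, which has dimension $r\le m$. The theorem of Kiefer and Wolfowitz (1960) gives a probability vector $p$ such that $M_0=\sum_ip_iz_iz_i^\top$ is invertible and $z_i^\top M_0^{-1}z_i\le r$ for all $i$.

Put $q=rp$ and $M=rM_0$. Then $z_i^\top M^{-1}z_i\le1$, which means $z_iz_i^\top\preceq M$. Since $\sum_iq_iz_i^\top M^{-1}z_i=r=\sum_iq_i$, we have $z_i^\top M^{-1}z_i=1$ whenever $q_i>0$. For such $i$, the relation $q_iz_iz_i^\top\preceq M$ gives $q_i\le1$. ∎

**Lemma 11** (Bernstein's inequality). *Let $\xi_s$ be independent, with $|\xi_s|\le b$ and $\sum_s\mathbb E\xi_s^2\le v$. For $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_s(\xi_s-\mathbb E\xi_s)\Big|\le\sqrt{2vx}+\tfrac43bx.$$

**Lemma 12** (Tropp, 2015, Lemmas 3.5.1 and 5.4.1). *If $M_t$ are independent symmetric matrices with $0\preceq M_t\preceq I$, then*
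$$\mathbb E\operatorname{tr}\exp\Big(\sum_tM_t\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_t\mathbb EM_t\Big).$$

## C Proof of Lemma 4

The case $\ell=1$ holds because all gaps are at most $2$. For $\ell\ge2$, let $M_s=\max_{i\in\mathcal A_s}\mu_i$. Fix $s<\ell$, and let $i^*$ attain $M_s$.

If $i^*\in\mathcal A_{s+1}$, then $M_{s+1}=M_s$. Otherwise, the arm $\hat\imath$ with the largest prediction belongs to $\mathcal A_{s+1}$ and satisfies $\hat\mu_{\hat\imath}>\hat\mu_{i^*}+2^{1-s}$. This gives $\mu_{\hat\imath}\ge M_s-2b_s$. In both cases $M_{s+1}\ge M_s-2b_s$.

Also, each $i\in\mathcal A_{s+1}$ has $\hat\mu_i\ge\hat\mu_{i^*}-2^{1-s}$, so $\mu_i\ge M_s-2^{2-s}-2b_s$. Apply this with $s=\ell-1$, and apply the previous inequality for $s<\ell-1$. ∎

## D Proof of Theorem 6

Fix a layer $\ell$ and condition on the lower layers as in Appendix A.2. Write $\rho=\rho_\ell$ and $\Lambda=\Lambda_m$.

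**Part (i).** Fix a call and a pool $j$, and let $V$ be the value of $V_j$ before this call. Let $z$ be a deterministic vector with $\|z\|^2_{V^{-1}}\le\rho2^{-j}$. For each earlier call $s$, define
$$\xi_s=\sum_{i\in A_j\cup A_{j-1}}\mathbb I(a=i)\,\frac{z^\top V^{-1}z_i}{r_i}\,(\tilde Y-\breve\mu_i),$$
where everything except $z$ and $V$ refers to call $s$. Since $\pi_i=wq_ir_i$,
$$\xi_s-\mathbb E\xi_s=w\sum_{i\in A_j\cup A_{j-1}}q_i\,(z^\top V^{-1}z_i)\,(Y_i^{DR}-\mu_i).$$
If $z$ is the feature of a current arm of level $j$, then $\sum_s(\xi_s-\mathbb E\xi_s)$ equals $\hat\mu-\bar\mu$ for that arm.

The $\xi_s$ are independent, and $|\tilde Y-\breve\mu_i|\le2B$. The matrix $V_j$ increases over time, so (2) gives
$$\frac{|z^\top V^{-1}z_i|}{r_i}\le\frac{\sqrt{\rho2^{-j}}\sqrt{\rho r_i}}{r_i}\le\rho.$$
Thus $|\xi_s|\le2B\rho$. Using $r_i\ge2^{-j}$ again,
$$\sum_s\mathbb E\xi_s^2\le4B^22^j\sum_s\sum_{i\in A_j\cup A_{j-1}}wq_i(z^\top V^{-1}z_i)^2=4B^22^j\,z^\top V^{-1}(V-I)V^{-1}z\le4B^2\rho.$$
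By Lemma 11, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_s(\xi_s-\mathbb E\xi_s)\Big|\le B\sqrt{8\rho\Lambda}+\tfrac83B\rho\Lambda=\frac{2^{-\ell}}{\sqrt8}+\frac{4^{-\ell}}{24B}\le2^{-\ell-1}.\tag{6}$$

If $N\le5^m$, apply (6) to the features of the current arms of level $j$. Otherwise, apply it to a $1/2$-net of the ellipsoid $\{z:\|z\|^2_{V^{-1}}\le\rho2^{-j}\}$, in the norm whose unit ball is this ellipsoid. Such a net exists with at most $5^m$ points. The sum in (6) is linear in $z$, so its largest absolute value on the ellipsoid is at most twice that on the net.

A union bound over test vectors, calls, pools and layers gives a failure probability of at most
$$2TJ(J+1)\min\{N,5^m\}\,e^{-\Lambda}=\delta/m.$$

**Part (ii).** This part holds on every sample path. Let $\theta$ attain $E$, and put $\epsilon(t)=\mu(t)-Z(t)\theta$. By the first two conditions in (1), the arms of each level $j$ satisfy
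$$\sum_{i\in A_j}q_i\epsilon_i(t)^2\le\|\epsilon(t)\|^2_{(m)}.\tag{7}$$

Attach to pool $j$ the noiseless ridge objective
$$\mathcal L_j(\vartheta)=\|\vartheta\|_2^2+\sum_{\text{past calls}}\ w\sum_{i\in A_j\cup A_{j-1}}q_i(z_i^\top\vartheta-\mu_i)^2.$$
Let $\bar\theta_j$ be its minimizer. Then $\mathcal L_j(\vartheta)=\min\mathcal L_j+\|\vartheta-\bar\theta_j\|^2_{V_j}$, and $\bar\mu_i=z_i^\top\bar\theta_j$ for arms of level $j$.

Let $\kappa_j(t)\ge0$ be the increase of $\min\mathcal L_j$ at round $t$. The minimum starts at zero and never exceeds $\mathcal L_j(\theta)$. By (7),
$$\sum_t\kappa_j(t)\le1+2E.\tag{8}$$

Suppose that the call at round $t$ passes. Let $V_j$ and $\bar\theta_j$ be the values before the update, and let $\vartheta$ be the minimizer after it. By (3), $w=1$, so
$$\kappa_j(t)\ge x^2+y^2,\qquad\text{where}\quad x=\|\vartheta-\bar\theta_j\|_{V_j},\quad y=\Big(\sum_{i\in A_j}q_i(z_i^\top\vartheta-\mu_i)^2\Big)^{1/2}.$$
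Take $i'\in A_j$. Since $\|z_{i'}\|_{V_j^{-1}}\le1$, we have $|z_{i'}^\top(\bar\theta_j-\vartheta)|\le x$. By (1), the triangle inequality and (7),
$$|z_{i'}^\top(\vartheta-\theta)|\le\Big(\sum_{i\in A_j}q_i\big(z_i^\top(\vartheta-\theta)\big)^2\Big)^{1/2}\le y+\|\epsilon(t)\|_{(m)}.$$
Finally, $|z_{i'}^\top\theta-\mu_{i'}|\le\|\epsilon(t)\|_{(m)}$. Adding the three bounds gives
$$|\bar\mu_{i'}-\mu_{i'}|\le\sqrt{2\kappa_j(t)}+2\|\epsilon(t)\|_{(m)}.$$
Hence $b_\ell(t)^2\le4\sum_j\kappa_j(t)+8\|\epsilon(t)\|^2_{(m)}$. By (8),
$$\sum_tb_\ell(t)^2\le4(J+1)(1+2E)+8E\le16(J+1)(1+E).$$

**Part (iii).** For a call and a level $j\in\{-1,\dots,J-1\}$, let
$$x=w\sum_{i\in A_j}q_i\|z_i\|^2_{V_{j+1}^{-1}}=\frac\rho2\sum_{i\in A_j}\pi_i\le1.$$
The update multiplies $\det V_{j+1}$ by at least $1+x$, because $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Also $x\le2\log(1+x)$.

Each pool has trace at most $m(1+2T)$, so its log-determinant is at most $m\log(1+2T)$. Summed over all calls, the probabilities $\pi_i$ at level $j$ are therefore at most $4m\log(1+2T)/\rho$. At level $J$ they sum to at most $Tm2^{-J}\le m$. The conditional mean $p$ of $n_\ell$ thus satisfies
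$$p\le5m(J+1)\log(1+2T)/\rho.$$

Conditionally, $n_\ell$ is a sum of independent Bernoulli variables, so $\mathbb Ee^{n_\ell}\le e^{2p}$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$n_\ell\le2p+\Lambda\le11m(J+1)\log(1+2T)/\rho=4^\ell Q,$$
where we used $\Lambda\le1/\rho$. A union bound over the layers costs $Je^{-\Lambda}\le\delta/m$. ∎

## E Proof of Lemma 8

We first show that, for all $v\in\mathbb R^d$,
$$\|X(t)v\|^2_{(m)}\le2\,v^\top H_m(t)v.\tag{9}$$
Omit $t$, and let $y=(I+G/m)^{-1}v$, so that $v-y=Gy/m$. Then $\|Xy\|^2_{(m)}\le y^\top Gy$. The rows of $X$ have norm at most one, so
$$\|X(v-y)\|^2_{(m)}\le m\|v-y\|_2^2=y^\top G^2y/m.$$
These two upper bounds sum to $y^\top G(I+G/m)y=v^\top H_mv$. The triangle inequality now gives (9).

Next we use the dyadic decomposition of Rademacher and Menshov. Write $m=2^h$. Let $n_t\le m$ be the length of the list at round $t$, and let $n$ be its length at the last played round of the epoch. Define
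$$\beta_j=(u_j^\top\beta)u_j\ \ (j\le n),\qquad\beta_j=0\ \ (n<j\le m),\qquad\beta_{m+1}=\beta-\sum_{j\le m}\beta_j.$$
These vectors are orthogonal, and $P_t\beta=\sum_{j>n_t}\beta_j$.

Let $\mathcal S$ consist of the dyadic intervals of $\{1,\dots,m\}$ and the singleton $\{m+1\}$. For $S\in\mathcal S$, put $\beta_S=\sum_{j\in S}\beta_j$. Each index lies in at most $h+1$ members of $\mathcal S$, so $\sum_S\|\beta_S\|_2^2\le h+1$. For each $t$, the set $\{n_t+1,\dots,m+1\}$ is the disjoint union of a family $\mathcal S_t\subset\mathcal S$ with at most $h+2$ members.

Fix a set $S$ that occurs in some $\mathcal S_t$, and let $t^*$ be the last such round. Then $P_{t^*}\beta_S=\beta_S$. Let $W_{t^*}$ be the value of $W$ at that round. The stopping rule in step 2 of Algorithm 2 gives
$$\sum_{t:\,S\in\mathcal S_t}\|\beta_S\|^2_{H_m(t)}\le\beta_S^\top P_{t^*}W_{t^*}P_{t^*}\beta_S\le2\tau_m\|\beta_S\|_2^2.$$
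By Cauchy–Schwarz,
$$\sum_t\|P_t\beta\|^2_{H_m(t)}\le(h+2)\sum_t\sum_{S\in\mathcal S_t}\|\beta_S\|^2_{H_m(t)}\le2\tau_m(h+2)^2.$$
Combining this with (9) proves the lemma. ∎

## F Proof of Lemma 9

Let $k$ attain the minimum defining $D$. Write $m=m^*$, $\tau=\tau_m$ and $\bar W=\sum_{t=1}^TH_m(t)$.

**Step 1: $\lambda_{k+1}(\bar W)\le\tau$ with probability at least $1-\delta$.** We use the intrinsic-dimension argument of Tropp (2015, Chapter 7). Let $\Pi$ be the projection onto the orthogonal complement of the first $k$ eigenvectors of $\Sigma$. Put $M_t=\Pi H_m(t)\Pi/m$ and $M=\sum_t\mathbb EM_t$.

The $M_t$ are independent, satisfy $0\preceq M_t\preceq I$, and have rank at most $\min\{N,d\}$. Since $H_m(t)\preceq G(t)$,
$$\lambda_1(M)\le\nu:=NT\lambda_{k+1}/m,\qquad\operatorname{tr}M\le\min\{N,d\}T.$$
Lemma 12 and the inequality $e^x-1\le xe^x$ give
$$\mathbb Ee^{\lambda_1(\sum_tM_t)}-1\le\mathbb E\operatorname{tr}\big(e^{\sum_tM_t}-I\big)\le\operatorname{tr}(e^{2M}-I)\le2\min\{N,d\}Te^{2\nu}.$$
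By Markov's inequality, $\lambda_1(\sum_tM_t)\le2\nu+L$ with probability at least $1-\delta$. On this event, the Courant–Fischer theorem yields
$$\lambda_{k+1}(\bar W)\le\lambda_1(\Pi\bar W\Pi)\le2NT\lambda_{k+1}+mL\le2\bar\sigma^2D+mL\le\tau.$$

**Step 2: on this event, an epoch with budget $m$ never ends.** Suppose that its list reaches $n=m+1$ vectors $u_1,\dots,u_n$. Let $W^{(j)}\preceq\bar W$ and $P^{(j)}$ be the values of $W$ and $P$ just before $u_j$ is appended.

The vector $u_j$ is an eigenvector of $P^{(j)}W^{(j)}P^{(j)}$ with eigenvalue above $2\tau$. Any $v\in\operatorname{span}(u_{j+1},\dots,u_n)$ lies in the range of $P^{(j)}$ and is orthogonal to $u_j$. Hence $u_j^\top W^{(j)}v=0$, and
$$\|u_j+v\|^2_{\bar W}\ge\|u_j+v\|^2_{W^{(j)}}\ge\|u_j\|^2_{W^{(j)}}>2\tau.$$

Let $U=[u_1,\dots,u_n]$. The Gram determinant $\det(U^\top\bar WU)$ is the product over $j$ of the squared distance from $\bar W^{1/2}u_j$ to the span of $\{\bar W^{1/2}u_i:i>j\}$. It therefore exceeds $(2\tau)^n$.

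On the other hand, $n>k$ and $\lambda_1(\bar W)\le mT$. By eigenvalue interlacing, the determinant is at most $(mT)^k\tau^{n-k}$. Since $\tau\ge m\ge kJ$, we obtain
$$2^{m+1}<(mT/\tau)^k\le T^k\le2^{kJ}\le2^m,$$
a contradiction. ∎

## G Proofs of Theorem 2 and Corollary 3

**Reduction to one index.** Put $x_k=\sigma\sqrt{k/T}$ and $y_k=\sqrt{N\lambda_k}$. Let $k_0\in\{1,\dots,d+1\}$ be the first index with $y_{k_0}\le x_{k_0}$. Each of $x_{k_0-1}$ and $y_{k_0}$ is either zero or equal to $\min\{x_k,y_k\}$ for some $1\le k\le d$. Hence
$$\Psi\le2T\max_{1\le k\le d}\min\{1,x_k,y_k\}.$$
If $\Sigma=0$, there is nothing to prove. Otherwise fix a maximizing $k$, so that $\lambda_k>0$, and set $\Delta=\frac15\min\{1,x_k,y_k\}$. It suffices to prove a lower bound of $T\Delta/8$.

**Contexts.** Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Sigma$, in the order of the eigenvalues. Set
$$n=\min\{N-1,\lceil k/2\rceil\},\qquad g=\big\lfloor\lceil k/2\rceil/n\big\rfloor,\qquad K=gn\in[k/4,k].$$
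Choose $g$ disjoint blocks of $n$ indices in $(k/2,k]$. For a chosen index $j$, let $s_j=\min\{1,\sqrt{gN\lambda_j}\}$. The trace condition gives $\lambda_j\le1/(2j)\le1/k$, so
$$\lambda_j/s_j^2=\max\{\lambda_j,\,1/(gN)\}\le1/K.\tag{10}$$
Put $\lambda_j'=\lambda_j-s_j^2/(2gN)$ for the chosen indices, and $\lambda_j'=\lambda_j$ for the others. These numbers are nonnegative and sum to at most $1/2$. Each round is drawn independently as follows.

- For each block, with probability $1/(2g)$, the round *tests* that block. Then $n$ arms have the contexts $s_je_j$ for $j$ in the block, and the other arms have context zero.
- For each $j\le d$, with probability $\lambda_j'$, all arms have context $e_j$.
- With the remaining probability, all contexts are zero.

The contexts lie in the unit ball, and their average covariance is exactly $\Sigma$.

**Parameters.** Independently in each block, choose a uniform index $j$ and a uniform sign, and add $\pm(\Delta/s_j)e_j$ to $\beta$. Then
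$$\|\beta\|_2^2\le\Delta^2\max\{g,\,1/(N\lambda_k)\}.$$
If $g\ge2$, then $n=N-1\ge N/2$, and so $g\le2k/N\le1/(N\lambda_k)$. In all cases $\|\beta\|_2^2\le\Delta^2\max\{1,1/(N\lambda_k)\}\le1$.

**Information.** Fix a block and the choices in the other blocks. Let $\mathbb P_{j,\pm}$ be the law of the interaction when this block has index $j$ and the given sign. Let $\mathbb P_0$ be the law when this block contributes nothing to $\beta$.

Let $T_j$ count the test rounds in which the context $s_je_j$ is played. Over the block, $\sum_j\mathbb E_0T_j\le T/(2g)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,\pm})\le\frac{\Delta^2}{2\sigma^2}\Big(\mathbb E_0T_j+\frac{T\lambda_j}{s_j^2}\Big).$$
By (10), the average of the right side over the block is at most
$$\frac{3\Delta^2T}{4\sigma^2K}\le\frac{3\Delta^2T}{\sigma^2k}\le\frac3{25}.$$
By the triangle, Pinsker and Jensen inequalities, the average over $j$ of the total variation distance between $\mathbb P_{j,+}$ and $\mathbb P_{j,-}$ is at most $2\sqrt{3/50}<1/2$.

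**Regret.** Suppose that round $t$ tests this block. This event is independent of the earlier rounds. Let $p_{j,\pm}$ be the conditional probability, under $\mathbb P_{j,\pm}$, of playing $s_je_j$. Both are expectations of the same $[0,1]$-valued function of the earlier rounds. Thus the average of $p_{j,+}-p_{j,-}$ over $j$ is at most $1/2$.

With a positive sign, the regret is $\Delta$ unless $s_je_j$ is played. With a negative sign, the regret is $\Delta$ when $s_je_j$ is played, because an arm with context zero is available. The average conditional regret is therefore
$$\frac{\Delta}{2n}\sum_j(1-p_{j,+}+p_{j,-})\ge\frac\Delta4.$$
A round is a test round with probability $1/2$. The expected regret, averaged over $\beta$, is thus at least $T\Delta/8\ge\Psi/80$. Some $\beta$ attains this bound, which proves Theorem 2. ∎

**Proof of Corollary 3.** The lower bound is Theorem 2. For $k\ge1$ we have $\sigma\sqrt{DT}\le\sigma\sqrt{kT}+T\sqrt{N\lambda_{k+1}}$. Theorem 1 with $\delta=1/T$ gives the upper bound for these $k$, since its failure event adds at most $12$ to the expectation.

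For $k=0$, the regret of any algorithm at round $t$ is at most $\sqrt2\,\|X(t)\beta\|_2$. By Cauchy–Schwarz,
$$\mathbb ER(T)\le\sqrt{2T\cdot NT\,\beta^\top\Sigma\beta}\le T\sqrt{2N\lambda_1}.$$
Finally, $R(T)\le2T$ always holds. ∎

## H Limitations of our work

1. SDRE is a randomized elimination algorithm. We make no claim about the regret of the Thompson sampling algorithm of Kim, Kim and Paik (2021).
2. The logarithmic factors are not optimized. When the model is linear and $D\asymp d$, the rate is the known $\sqrt{dT}$, for which Li et al. (2019) have sharper logarithms. Theorem 2 rules out a polynomial improvement in that regime.
3. The algorithm takes $T$ and $\sigma$ as inputs, and we do not determine the optimal dependence on $\sigma$ as $\sigma\to0$.
4. The results are theoretical, and we report no experiments.
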